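# An Approximation Scheme for Frequency-Sliced Joint URLLC/eMBB Scheduling with Monotone Losses and Peak-Limited Markov Demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 5G downlinks, low-latency (URLLC) packets puncture broadband (eMBB) transmissions that were scheduled at the start of a slot. Anand, de Veciana and Shakkottai found optimal joint schedulers for linear and for homogeneous convex rate losses. They left the general causal problem as a Markov decision problem too large to solve. We solve it to any fixed accuracy for every loss that is a non-decreasing function of the punctured fraction, including threshold losses. We assume that each eMBB user keeps one frequency slice throughout the slot, that bandwidth may be left unassigned, and that URLLC never needs more than a fraction $1-\delta$ of the band.

First, for any demand process, every causal policy can be imitated by one that schedules only $\tilde O((\epsilon\delta)^{-2})$ users per slot and keeps a fraction $1-\epsilon$ of every user's mean rate. This number does not depend on the number of users, the number of minislots or the loss functions. Second, when demands follow a known, observed, finite Markov chain, a $(1-\epsilon)$-optimal causal joint policy can be computed in nearly linear time for fixed $\epsilon$ and $\delta$. For a prescribed eMBB allocation we obtain an additive approximation scheme that uses a small guard band. Polynomial dependence on $1/\epsilon$ is impossible for the joint problem unless P = NP.

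## I. Introduction

A 5G base station serves enhanced mobile broadband (eMBB) users and ultra-reliable low-latency (URLLC) packets on the same band. The eMBB users receive their shares at the start of a slot. A URLLC packet cannot wait for the next slot, so it is sent in the next *minislot* and erases, or *punctures*, part of an ongoing eMBB transmission. The scheduler must first divide the band, and then decide whom to puncture without knowing what will arrive later.

Anand, de Veciana and Shakkottai [1] formalized this problem. When rate loss is linear in the amount of puncturing, they showed that uniformly random placement is optimal. For nonlinear losses they optimized over *minislot-homogeneous* policies, which split every demand in proportions fixed at the start of the slot. They proved that this restriction costs nothing, within their class of causal policies, for homogeneous convex losses. For the general problem they pointed to a Markov decision problem (MDP) whose state records the puncturing of every user, and which is therefore exponentially large.

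The general problem matters because a fixed-rate code tolerates puncturing up to a threshold and then fails. A good scheduler spreads puncturing while every codeword can still be saved. It then abandons some codewords and uses them to shield the others. When to do so, and whom to abandon, depends on the history of the slot. Since the reward is discontinuous, a small error in a user's puncturing can cost that user its whole rate.

### A. Main Contributions

All results concern frequency slices that last the whole slot, as in the causal problem $\mathcal{OP}_1$ of [1]. We allow bandwidth to remain unassigned. Losses need only be non-decreasing in the punctured fraction. The first two results assume, as [1] does for nonlinear losses, that the peak URLLC demand is at most $1-\delta$.

**Few users suffice.** For an arbitrary demand process, any causal policy can be replaced by a causal policy that schedules $O((\epsilon\delta)^{-2}\log\frac1{\epsilon\delta})$ users per slot and keeps a fraction $1-\epsilon$ of each user's mean rate (Theorem 1). The replacement uses neither the loss functions nor the demand statistics.

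**Joint scheduling.** For Markov demands, the weighted sum rate of the best causal joint policy can be approximated within $1-\epsilon$ in time $f(\epsilon\delta)$ times a nearly linear function of the input size (Theorem 2). An online scheduler built on this algorithm attains, for smooth concave utilities, at least the best utility in the capacity region scaled by $1-\epsilon$ (Theorem 3).

**Placement for a given allocation.** If the eMBB allocation is prescribed and demands are Markov, the placement MDP can be solved to additive error $\epsilon$ with a guard band of width $\epsilon$. The time is again nearly linear for fixed $\epsilon$ (Theorem 4).

**Limits.** The $\epsilon^{-2}$ in the pathwise guarantee of Theorem 1 is necessary. For the joint problem with Markov demands there is no fully polynomial approximation scheme unless P = NP (Theorem 5).

The dependence of the running times on $\epsilon$ is large. These results determine the approximability of the problem, and we do not claim that the algorithms run in real time.

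### B. Related Work

Punctured scheduling was evaluated at system level in [2]. Work after [1] has considered frequency-selective channels [3], risk-sensitive objectives [4], and reinforcement learning for placement [5], [6]. We know of no earlier approximation scheme for the optimal causal policy under general convex or threshold losses.

Threshold losses resemble duration-differentiated electric loads. For these, a longest-leftover-duration rule causally serves all loads whenever that is possible [7]. Such a rule does not decide whom to abandon when some loss is unavoidable.

Approximation schemes for stochastic dynamic programs are known for scalar states [8], and for selection problems with a monotone state taking constantly many values [9]. Our state has one coordinate per user. Fluid policies for weakly coupled MDPs, e.g. [10], average over independent noise in many subsystems. Here all the noise is common to the users.

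Several of our tools are borrowed. Replacing a mixture by a small sample goes back to Althöfer [11] and Lipton and Young [12]. Applied directly, it needs a sample that grows logarithmically with the number of minislots. Subsampling of agents also appears in discounted multi-agent control [13]. We use a variant of Morris's approximate counter [14], a grouping step inspired by bin packing [15], and gradient scheduling [16]. The new ingredient is a causal repair rule that makes a sample of constant size sufficient, despite hard constraints in every minislot and discontinuous rewards.

## II. System Model

**Traffic model.** There are $n$ backlogged eMBB users. A slot has $M$ minislots, and the band has width one. At the start of minislot $m$ the base station observes a state $Z_m$. This state determines the URLLC demand $D_m\in[0,1]$, measured as a fraction of the band. (The corresponding demand in [1] is $D_m/M$.)

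The law of $Z=(Z_1,\dots,Z_M)$ is arbitrary unless stated otherwise. We speak of *Markov demands* when $Z$ is a Markov chain on a finite set $\mathcal Z$, with a known initial law and known transition matrices that may depend on $m$. Finitely supported i.i.d. demands are a special case.

**Assumption 1** (sharing factor [1]). For some $\delta\in(0,1)$, we always have $D_m\le1-\delta$.

**Class of joint schedulers.** A *causal policy* chooses widths $\phi_u\ge0$ before observing $Z_1$. In minislot $m$, knowing $Z_1,\dots,Z_m$, it chooses the fraction $a_u(m)\in[0,1]$ of user $u$'s slice to puncture. It may use randomness independent of $Z$. Its *spared width* is
$$c_m=\sum_u\phi_u\,(1-a_u(m)).$$
The policy is *feasible with guard band $\beta$* if, always,
$$\sum_u\phi_u\le1+\beta\qquad\text{and}\qquad c_m\le1-D_m+\beta\quad\text{for all }m.\tag{1}$$
It is *feasible* if this holds with $\beta=0$.

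Unassigned bandwidth carries URLLC traffic at no cost, which amounts to adding a user of rate zero to the model of [1]. Any puncturing beyond the demand can be omitted without lowering a rate. Our class contains the causal minislot-dependent policies of [1], and also lets the split depend on the demand being placed.

**Loss models.** The *load* of user $u$ is $X_u(m)=\sum_{j\le m}a_u(j)$, and we write $X_u=X_u(M)$. The user's rate is
$$R_u=\phi_u\,g_u(X_u),\qquad g_u(x)=\hat r_u\big(1-h_u(x/M)\big).$$
Here $\hat r_u$ is the peak rate, and $h_u:[0,1]\to[0,1]$ is any non-decreasing function. We set $g_u(x)=g_u(M)$ for $x>M$. Except in Section V, $h_u$ does not depend on $\phi_u$.

Under Assumption 1, a guard band can be removed by scaling all widths, and hence all rates, by
$$\frac{\delta}{\delta+\beta}\ \ge\ 1-\frac\beta\delta.\tag{2}$$
Indeed, $(y+\beta)\delta/(\delta+\beta)\le y$ whenever $y\ge\delta$.

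**Capacity region and objective.** Each slot has a channel state $s$ from a finite set, observed before the widths are chosen. The functions $g_u$ and the law of $Z$ may depend on $s$, and slots are i.i.d. The capacity region $\mathcal C$ consists of the non-negative vectors dominated by the mean rates of some feasible causal policies, one for each $s$.

For a fixed state and weights $w_u\ge0$, let
$$\mathrm{OPT}=\sup\ \mathbb E\sum_u w_uR_u,\qquad v=\max_u w_ug_u(0),$$
where the supremum is over feasible causal policies. Under Assumption 1, one user can receive width $\delta$ and never be punctured. Hence
$$\delta v\le\mathrm{OPT}\le v.\tag{3}$$

## III. Few Users per Slot Suffice

### A. Thinning a joint policy

Take a causal *reference policy* $(\phi,a)$ with $\sum_u\phi_u\le1$, and ignore users of width zero. We shall sample a few users, widen their slices, and puncture them slightly less than the reference policy does.

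The sample will be unrepresentative in a small fraction of the minislots, and the demand must still be carried there. This is the main difficulty, since a user may tolerate only a few punctures in a very long slot. Our rule sends the demand in those minislots to the users with the largest reference loads.

Fix $0<\eta\le1/10$ and put
$$b_\eta=\frac{\eta^2}{36\ln(1/\eta)}.$$
Choose probabilities $p_u\in(0,1]$ such that $\phi_u/p_u\le b_\eta$ whenever $p_u<1$.

**The eMBB scheduler.** Draw independent $\xi_u\sim\mathrm{Bernoulli}(p_u)$, and put $W_u=\xi_u\phi_u/p_u$. If $\sum_uW_u>1+\eta$, discard the sample and set $\phi'=0$ and $a'\equiv1$. Otherwise set $\phi'=W$.

**The URLLC scheduler.** Run the reference policy in the background. Call minislot $m$ *regular* if $\sum_iW_i(1-a_i(m))\le c_m+\eta$. In a regular minislot, set $a'_u(m)=(1-\eta)a_u(m)$. In an irregular minislot, set
$$a'_u(m)=\begin{cases}0,&\text{if }\displaystyle\sum_{i:\,X_i(m)\le X_u(m)}W_i\le c_m+2\eta,\\[2mm]1,&\text{otherwise.}\end{cases}\tag{4}$$

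Let $\omega$ denote $Z$ together with the randomness of the reference policy. Primed quantities refer to the thinned policy.

**Proposition 1.** *For any demand process, the thinned policy is causal and always satisfies $\sum_u\phi'_u\le1+\eta$ and $c'_m\le c_m+2\eta$. For every user $u$ and every $\omega$,*
$$\mathbb E\big[\phi'_u\,\mathbf 1\{X'_u\le X_u\}\,\big|\,\omega\big]\ge(1-\eta)\phi_u.$$

The proof is in Appendix A. Its key step is that a user with final reference load $x$ is at risk in only $x/\eta$ minislots, however long the slot is. The saving of $\eta x$ from reduced puncturing pays for the irregular ones among them.

### B. Characterization of the capacity region

**Theorem 1.** *Let Assumption 1 hold, and let $0<\epsilon\le1/2$. For every feasible causal policy there is a feasible causal policy that schedules at most*
$$K=O\Big(\frac1{(\epsilon\delta)^2}\log\frac1{\epsilon\delta}\Big)$$
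*users per slot and satisfies, for every $u$ and $\omega$,*
$$\mathbb E\big[\phi'_u\,\mathbf 1\{X'_u\le X_u\}\,\big|\,\omega\big]\ge(1-\epsilon)\phi_u.\tag{5}$$
*Consequently, the region $\mathcal C_K$ achievable with at most $K$ users per slot satisfies $(1-\epsilon)\mathcal C\subseteq\mathcal C_K\subseteq\mathcal C$.*

The proof is in Appendix B.

**Remark.** With linear losses, the gradient scheduler can give each slot to a single user [1]. Theorem 1 is the counterpart of this fact for arbitrary monotone losses and arbitrarily correlated demands.

## IV. Joint Scheduling for Markov Demands

From now on $1/\eta$ is an integer, at least 10.

### A. A dynamic program for few users

Even with $k$ users, storing the loads to precision $\eta$ takes about $(M/\eta)^k$ states. We store approximate counters instead. Define a grid by
$$\lambda_0=0,\qquad\lambda_{j+1}=\lambda_j+\eta\max\{1,\lfloor\eta^2\lambda_j/5\rfloor\},$$
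and let $J$ be the first index with $\lambda_J\ge M$. The grid reaches $10/\eta^2$ in $10/\eta^3$ steps and then grows by a factor of at least $1+\eta^3/10$ per step. Thus $1/\eta\le J=O(\eta^{-3}\log2M)$.

A user's *counter* starts at $Y(0)=0$. To obtain $Y(m)$, round $Y(m-1)+a(m)$ randomly to one of the two enclosing grid points, preserving its mean. Counters never decrease.

Now take $k$ users with widths $\psi_i$ summing to at most 2. Let their rewards $G_i:\mathbb R_+\to[0,1]$ be non-increasing and constant on $[M,\infty)$. For $\beta\ge0$, let $V$ be the supremum of $\mathbb E\sum_i\psi_iG_i(X_i)$ over causal placements with $c_m\le1-D_m+\beta$.

The *counter MDP* for these users is defined as follows.

- Its state consists of $m$, $Z_m$ and the $k$ counters, each capped at $\lambda_J$.
- Its actions are the vectors $a\in\{0,\eta,\dots,1\}^k$ with $\sum_i\psi_i(1-a_i)\le1-D_m+\beta+6\eta$.
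- Its terminal reward is $\sum_i\psi_iH_i(Y_i(M))$, where $H_i(y)=\eta\lfloor G_i((1+\eta)y)/\eta\rfloor$.

Capping does not change the reward, because $H_i$ is constant beyond $\lambda_J$.

**Lemma 1.** *For Markov demands, the counter MDP can be solved in $M|\mathcal Z|^2J^{O(k)}$ operations. Its value satisfies $\hat V\ge V-4\eta$. Its optimal policy has true reward $\mathbb E\sum_i\psi_iG_i(X_i)\ge\hat V-2\eta$.*

The proof is in Appendix C.

### B. Maximizing the weighted sum rate

We count arithmetic operations and evaluations of the loss functions. The notation $\tilde O$ hides logarithmic factors in its argument.

**Theorem 2.** *Let Assumption 1 hold, let demands be Markov, and let $0<\epsilon\le1/2$. A deterministic algorithm computes a feasible causal policy and a number $\underline V$ such that*
$$\mathbb E\sum_uw_uR_u\ \ge\ \underline V\ \ge\ (1-\epsilon)\,\mathrm{OPT}.$$
*It uses*
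$$2^{\tilde O((\epsilon\delta)^{-3})}\;M^{0.01}\,\big(n+M|\mathcal Z|^2\big)$$
*operations. The policy schedules $\tilde O((\epsilon\delta)^{-2})$ users and needs no guard band.*

The algorithm classifies users by their tables $H_u$. It solves the counter MDP for every small collection of tables and discretized widths, and keeps the best. The proof is in Appendix D.

### C. Utility maximizing joint scheduling

Let $U(\mathbf r)=\sum_uU_u(r_u)$. Assume that each $U_u$ is non-decreasing and concave, with a Lipschitz derivative between zero and the largest peak rate. An example is $\log(r_0+r)$ with $r_0>0$. Let $\overline{\mathbf R}(t)$ be the average rate vector over the first $t$ slots, with $\overline{\mathbf R}(0)=0$.

**Online algorithm.** In slot $t$, observe the channel state and use the policy of Theorem 2 with weights $\nabla U(\overline{\mathbf R}(t-1))$. The distribution of the channel state need not be known.

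**Theorem 3.** *Under the assumptions of Theorem 2 in every channel state, and for utilities as above, almost surely*
$$\liminf_{t\to\infty}U(\overline{\mathbf R}(t))\ \ge\ \sup_{\mathbf r\in\mathcal C}U((1-\epsilon)\mathbf r).$$

The proof is in Appendix E.

## V. Placement for a Given eMBB Allocation

The allocation $\phi$ may be prescribed by an existing eMBB scheduler. We can then no longer keep a few users and widen their slices. Let $V(\phi)$ be the supremum of the expected weighted sum rate over feasible causal placements for $\phi$, where $\sum_u\phi_u\le1$. The losses may now depend on the widths, as the general thresholds of [1] do.

**Theorem 4.** *Let demands be Markov, and let $0<\epsilon\le1/2$. Assumption 1 is not needed. One can compute a causal placement for $\phi$ that is feasible with guard band $\epsilon$ and has expected weighted sum rate at least $V(\phi)-\epsilon v$. This takes*
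$$2^{2^{\tilde O(1/\epsilon)}}\;M^{0.01}\,\big(n+M|\mathcal Z|^2\big)$$
*operations.*

The proof, in Appendix F, first reduces the loss functions to a number of types that depends only on $\epsilon$. It then packs narrow users of equal type into bundles, which play the part of the widened users of Proposition 1.

## VI. Limits and Examples

A *zero-threshold* user has $g(x)=\mathbf 1\{x=0\}$.

**Theorem 5.** *Let $\delta=1/2$.*

1. *If (5) can be achieved for all instances and all feasible causal reference policies with at most $k$ users per slot, then $k\ge(1-\epsilon)^2/(8\epsilon^2)$.*
2. *For every $k$ there is an instance with Markov demands and identical zero-threshold users in which every policy with at most $k$ users per slot loses at least a fraction $1/(8(k+1))$ of the optimal sum rate.*
3. *Unless P = NP, no algorithm approximates $\mathrm{OPT}$ within a factor $1-\epsilon$ in time polynomial in $M$, the input size and $1/\epsilon$. This holds for Markov demands and identical zero-threshold users.*

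The proof is in Appendix G.

**Remarks.** (i) Placement must use the history of the slot, even for i.i.d. demands. Let $M=2$, let $D_m$ be uniform on $\{0,1/2\}$, and let $g_u(x)=\mathbf 1\{x\le1/2\}$. Schedule two users of width $1/2$. Split the first nonzero demand evenly, and put a second one entirely on one user. The mean sum rate is $7/8$.

Suppose instead that a user is punctured by a fixed fraction $a_m$ whenever minislot $m$ is busy. It is decoded with probability at most
$$\tfrac14\Big(1+\mathbf 1\{a_1\le\tfrac12\}+\mathbf 1\{a_2\le\tfrac12\}+\mathbf 1\{a_1+a_2\le\tfrac12\}\Big)\le\tfrac14+\tfrac{1-a_1}2+\tfrac{1-a_2}2.$$
By (1), every history-independent placement therefore has mean sum rate at most $3/4$, with any number of users.

(ii) The gain over minislot-homogeneous policies can approach $1/\delta$. Take zero-threshold users and i.i.d. demands that are positive, almost always tiny, and very rarely equal to $1-\delta$. The optimal sum rate approaches 1. A homogeneous policy must spread every demand over width at least $1-\delta$, so it obtains at most $\delta$.

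## VII. Conclusion

With frequency slices and a fixed sharing factor, nearly all of the causal capacity region is attained with a bounded number of users per slot. For Markov demands this gives an efficient approximation scheme, with no convexity or continuity assumption on the losses.

Three questions remain open. If only mean rates are to be preserved, the number of users needed lies between order $1/\epsilon$ and $\tilde O(1/\epsilon^2)$. Our hardness proof does not cover i.i.d. demands or convex losses. Finally, we have not treated allocations that change within a slot.

## Appendix

### A. Proof of Proposition 1

The following counting lemma is also used in Appendix F.

**Lemma 2.** *Let $\sum_i\phi_i\le1$ and $x\ge0$. On every sample path, at most $x/\eta$ minislots satisfy*
$$\sum_{i:\,X_i(m)\le x}\phi_ia_i(m)\ge\eta.$$

*Proof.* For each $i$, the minislots with $X_i(m)\le x$ form an initial segment, over which $a_i(m)$ sums to at most $x$. The displayed quantity therefore sums to at most $x$ over all $m$. ∎

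*Feasibility.* Causality and the bound on total width hold by construction. A discarded sample has $c'_m=0$. Otherwise, in a regular minislot,
$$c'_m=(1-\eta)\sum_iW_i(1-a_i(m))+\eta\sum_iW_i\le(1-\eta)(c_m+\eta)+\eta(1+\eta)\le c_m+2\eta.$$
In an irregular minislot, either nobody is spared, or we apply the test in (4) to a spared user of largest reference load. That user's sum includes every spared user, so again $c'_m\le c_m+2\eta$.

*Concentration.* We use Freedman's inequality [17] in the following form. Suppose independent centered variables are bounded by $b$ in absolute value and have total variance at most $\sigma^2$. Then some partial sum reaches $t$ with probability at most $\exp(-t^2/(2\sigma^2+2bt))$.

Fix $\omega$ and $u$, and condition on $\xi_u=1$. Fix $y\in[0,1]^n$ and an ordering of the users, and consider the terms $(W_i-\phi_i)y_i$. The term of user $u$ is at most $b_\eta\le\eta/2$. The others are independent, centered and bounded by $b_\eta$. Their total variance is at most $\sum_{i:p_i<1}\phi_i^2/p_i\le b_\eta$. Taking $t=\eta/2$ gives
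$$\mathbb P\big(\text{some partial sum of the terms exceeds }\eta\big)\le e^{-\eta^2/(9b_\eta)}=\eta^4.\tag{6}$$
With $y_i=1-a_i(m)$, this shows that each minislot is irregular with probability at most $\eta^4$.

*The load of user $u$.* Put $x=X_u(M)$ and $A_m=\{i:X_i(m)\le x\}$ for $0\le m\le M$. Write $\phi(A)$ and $W(A)$ for sums over a set $A$. The sets $A_m$ are nested, so they are all prefixes of a single ordering. By (6) with $y\equiv1$, the event
$$E=\{W(A_m)\le\phi(A_m)+\eta\ \text{ for all }0\le m\le M\}$$
has probability at least $1-\eta^4$. Since $A_0$ contains every user, the sample is not discarded on $E$.

Call minislot $m$ *critical* if $\phi(A_m)>c_m+\eta$. This property does not depend on the sample. In a critical minislot,
$$\sum_{i\in A_m}\phi_ia_i(m)\ge\phi(A_m)-c_m>\eta.$$
By Lemma 2 there are at most $x/\eta$ critical minislots. Let $N$ count those that are also irregular. Then $\mathbb EN\le\eta^3x$, and so $\mathbb P(N>\eta x)\le\eta^2$. This also holds for $x=0$, when $N=0$.

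On $E$, in a minislot that is not critical,
$$\sum_{i:\,X_i(m)\le X_u(m)}W_i\le W(A_m)\le\phi(A_m)+\eta\le c_m+2\eta,$$
so rule (4) does not puncture $u$. Hence $X'_u\le(1-\eta)x+N$ on $E$.

With conditional probability at least $1-\eta^4-\eta^2\ge1-\eta$, we therefore have both $\phi'_u=\phi_u/p_u$ and $X'_u\le x$. Multiplying by $\mathbb P(\xi_u=1)=p_u$ completes the proof. ∎

### B. Proof of Theorem 1

Apply Proposition 1 with $p_u=\min\{1,\phi_u/b_\eta\}$. Every scheduled user has width $\max\{\phi_u,b_\eta\}\ge b_\eta$. Their number is at most $(1+\eta)/b_\eta$, and hence at most
$$K_\eta=\lceil40\,\eta^{-2}\ln(1/\eta)\rceil.$$

The thinned policy is feasible with guard band $2\eta$. Take $\eta=\epsilon\delta/10$ and rescale by (2). Since $(1-\eta)(1-2\eta/\delta)\ge1-\epsilon$, inequality (5) follows.

Finally, $g_u$ is non-negative and non-increasing, so $R'_u\ge\phi'_u\mathbf 1\{X'_u\le X_u\}\,g_u(X_u)$. Thus $\mathbb ER'_u\ge(1-\epsilon)\mathbb ER_u$ in every channel state. ∎

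### C. Proof of Lemma 1

**Lemma 3.** *Let the actions $a(m)\in\{0,\eta,\dots,1\}$ of a user be chosen causally, possibly using earlier counter values. Let $X$ be its final load and $Y$ its final uncapped counter. For every non-increasing $G:\mathbb R_+\to[0,1]$,*
$$\mathbb E\,G\big(Y/(1+\eta)\big)\ge\mathbb E\,G(X)-\eta,\qquad\mathbb E\,G(X)\ge\mathbb E\,G\big((1+\eta)Y\big)-\eta.$$

*Proof.* Fix $x\ge0$ and put $x'=(1+\eta)x$. We first show that
$$\mathbb P\big(\min\{X,Y\}\le x,\ \max\{X,Y\}>x'\big)\le\eta.\tag{7}$$
Let $\tau$ be the first $m$ with $\max\{X(m),Y(m)\}>x'$, or $M$ if there is none. Both processes are non-decreasing, so the event in (7) implies $|Y(\tau)-X(\tau)|>\eta x$.

The difference $Y(m)-X(m)$ is a martingale. For $m\le\tau$, the number $y=Y(m-1)+a(m)$ lies in an interval $[\lambda_j,\lambda_{j+1})$ with $Y(m-1)\le\lambda_j\le x'+1$. If this interval has length $\eta$, then $y=\lambda_j$ and there is no rounding error. Otherwise its length is at most $\eta^3\lambda_j/5$. In both cases the conditional variance is
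$$(y-\lambda_j)(\lambda_{j+1}-y)\le a(m)\,\eta^3(x'+1)/5.$$

If $x'\le1$, all these intervals have length $\eta$, so the event in (7) is impossible. If $x'>1$, then $X(\tau)\le x'+1\le2x'$, and
$$\mathbb E\big(Y(\tau)-X(\tau)\big)^2\le\tfrac45\eta^3x'^2\le\eta^3x^2.$$
Chebyshev's inequality now gives (7).

By (7), both claims hold when $G$ is the indicator of a closed interval starting at zero. Taking increasing limits extends them to every interval starting at zero. The general case follows from $G=\int_0^1\mathbf 1\{G>t\}\,dt$. ∎

Backward induction solves the counter MDP. Each stage has $|\mathcal Z|(J+1)^k$ states, at most $(1+1/\eta)^k$ actions per state, and at most $2^k|\mathcal Z|$ successors per action. This gives the running time.

Take any causal placement $a$ with $c_m\le1-D_m+\beta$, and define
$$a_i^\circ(m)=\eta\Big\lfloor\frac{a_i(m)}{\eta(1+\eta)^2}\Big\rfloor.$$
Then $a_i-a_i^\circ\le3\eta$, so $a^\circ$ is admissible in the counter MDP. Also $(1+\eta)^2X_i^\circ\le X_i$. The first inequality of Lemma 3, applied to $G_i((1+\eta)^2\,\cdot)$, gives
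$$\mathbb EH_i(Y_i^\circ)\ge\mathbb EG_i((1+\eta)Y_i^\circ)-\eta\ge\mathbb EG_i((1+\eta)^2X_i^\circ)-2\eta\ge\mathbb EG_i(X_i)-2\eta.$$
No history-dependent randomized policy exceeds the value of a finite MDP. Summing with weights $\psi_i$ therefore gives $\hat V\ge V-4\eta$.

For the optimal MDP policy, the second inequality of Lemma 3 gives $\mathbb EG_i(X_i)\ge\mathbb EH_i(Y_i)-\eta$. Its true reward is thus at least $\hat V-2\eta$. ∎

### D. Proof of Theorem 2

The case $v=0$ is trivial, so normalize $v=1$. Put $G_u=w_ug_u$, $\eta=1/\lceil16/(\epsilon\delta)\rceil$ and $K=K_\eta$. A *candidate* is a set of at most $K$ users, with widths that are multiples of $\eta/K$ and sum to at most $1+\eta$.

*A good candidate exists.* Thin any feasible policy as in Appendix B, without rescaling. Its value falls by at most $\eta$. Its randomness is independent of $Z$, so we can fix that randomness without lowering the value. Rounding the widths down to multiples of $\eta/K$ costs at most another $\eta$ and preserves (1). There are finitely many candidates, so one of them has $V\ge\mathrm{OPT}-2\eta$ with $\beta=2\eta$.

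*The algorithm.* Choose a candidate with the largest counter value $\hat V$ for $\beta=2\eta$. By Lemma 1, its policy is feasible with guard band $8\eta$ and has true value at least $\hat V-2\eta\ge\mathrm{OPT}-8\eta$. Rescale it by (2). Using (3), the resulting feasible policy has value at least
$$\underline V:=\frac{\delta}{\delta+8\eta}\,(\hat V-2\eta)\ge\Big(1-\frac{8\eta}\delta\Big)^2\mathrm{OPT}\ge(1-\epsilon)\,\mathrm{OPT}.$$

*Running time.* The counter MDP depends on a user only through its width and its table $(H_u(\lambda_j))_{0\le j\le J}$. A table is non-increasing with values in $\{0,\eta,\dots,1\}$, so there are at most $(J+2)^{1/\eta}$ tables.

Compute all $n$ tables and retain at most $K$ users for each. This leaves the largest $\hat V$ unchanged, and only $J^{O(K/\eta)}$ candidates remain. The total work is $(n+M|\mathcal Z|^2)J^L$ with $L=O(K/\eta)$.

Since $t^L\le100^LL!\,e^{t/100}$ for $t\ge0$, taking $t=\ln 2M$ gives, for every integer $L\ge1/\eta$,
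$$J^L\le2^{O(L\log L)}M^{0.01}.\tag{8}$$
Here $L=\tilde O(\eta^{-3})$, which is the claimed bound. ∎

### E. Proof of Theorem 3

Let $U^*=\sup_{\mathbf r\in\mathcal C}U((1-\epsilon)\mathbf r)$ and $\Delta_t=U^*-U(\overline{\mathbf R}(t))$. Write $\mathbf w=\nabla U(\overline{\mathbf R}(t-1))$.

Averaging Theorem 2 over the channel state gives $\mathbb E[\mathbf w\cdot\mathbf R(t)\mid\text{past}]\ge(1-\epsilon)\,\mathbf w\cdot\mathbf r$ for all $\mathbf r\in\mathcal C$. By concavity,
$$\mathbf w\cdot\big(\mathbf R(t)-\overline{\mathbf R}(t-1)\big)\ge\Delta_{t-1}+\zeta_t,$$
where $\zeta_t=\mathbf w\cdot(\mathbf R(t)-\mathbb E[\mathbf R(t)\mid\text{past}])$ is a bounded martingale difference.

The average moves by $(\mathbf R(t)-\overline{\mathbf R}(t-1))/t$, and $\nabla U$ is Lipschitz. Hence, for a constant $C$,
$$t\Delta_t\le(t-1)\Delta_{t-1}-\zeta_t+C/t.$$
Summing gives $\Delta_t\le\big(C(1+\ln t)-\sum_{j\le t}\zeta_j\big)/t$. The right side tends to zero almost surely, by the strong law for bounded martingale differences. ∎

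### F. Proof of Theorem 4

Normalize $v=1$, put $G_u=w_ug_u$, and let $\eta=1/\lceil13/\epsilon\rceil$. Fix any feasible causal placement $a$, with loads $X_u$ and value $V_0$. We construct a small instance that does not depend on $a$, and show that it has value at least $V_0-7\eta$ with guard band $7\eta$.

*1) Defining types.* Let $t_0=0$ and $t_i=\eta(1+\eta)^{i-1}$ for $1\le i\le I$, where $I$ is the first index with $t_I\ge M$. Put
$$\ell=1+\Big\lceil\frac{2\ln(1/\eta)}{\ln(1+\eta)}\Big\rceil,\qquad\kappa=\frac{\eta^2}{\ell}.$$

Split $t_1,\dots,t_I$ into consecutive blocks. Start a new block as soon as $\sum_u\phi_uG_u(t_i)$ falls more than $\kappa$ below its value at the start of the current block. There are $P\le1+1/\kappa$ blocks.

Let $\theta_r^-$ and $\theta_r$ be the first and last points of block $r$, and let $\theta_0=0$. Then $\theta_r\ge(1+\eta)\theta_{r-1}$. We say that a load $x$ lies in block $r\ge1$ if $\theta_{r-1}<x\le\theta_r$, and in block 0 if $x=0$. Define
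$$\hat G_u(x)=\eta\lfloor G_u(\theta_r)/\eta\rfloor\quad\text{for $x$ in block $r$},$$
and extend it as a constant beyond $\theta_P$.

We have $\hat G_u\le G_u$. We call $\hat G_u$ the *type* of $u$. The number of types is at most
$$T=(P+2)^{1/\eta}=2^{O(\eta^{-1}\log(1/\eta))}.$$

*2) Passing to types costs little.* We construct a causal placement $a^{(2)}$ with guard band $5\eta$ such that, on every path,
$$\hat G_u(X_u^{(2)})\ge G_u(X_u)-2\eta\quad\text{for all }u.\tag{9}$$

First set $a^{(1)}=\eta\lfloor a/(\eta(1+\eta))\rfloor$, which needs guard band $2\eta$. Its loads are zero or at least $\eta$. So the first point $t_i\ge X_u^{(1)}$ satisfies $t_i\le(1+\eta)X_u^{(1)}\le X_u$.

Call $u$ *sensitive* in block $r\ge1$ if $G_u(\theta_r^-)-G_u(\theta_r)>\eta$. The users sensitive in any one block have total width at most $\kappa/\eta=\eta/\ell$.

Let $r_u(m)$ be the block of $X_u^{(1)}(m)$. Call $u$ *exposed* in minislot $m$ if it is sensitive in block $r_u(m)$, and put
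$$e_r(m)=\sum_{i\text{ exposed},\ r_i(m)\le r}\phi_i\,a_i^{(1)}(m).$$
Set $a_u^{(2)}(m)=0$ if $u$ is exposed and $e_{r_u(m)}(m)\le2\eta$. Otherwise set $a_u^{(2)}(m)=(1-\eta)a_u^{(1)}(m)$. The first case increases the spared width by at most $2\eta$ in total, and the second by at most $\eta$. So guard band $5\eta$ suffices.

To prove (9), let $r=r_u(M)$. The case $r=0$ is immediate. For $r\ge1$ we have $\theta_r^-\le X_u$, by the property of $a^{(1)}$ above. If $u$ is not sensitive in block $r$, then
$$\hat G_u(X_u^{(2)})\ge G_u(\theta_r)-\eta\ge G_u(\theta_r^-)-2\eta\ge G_u(X_u)-2\eta.$$

If $u$ is sensitive in block $r$, it suffices to show $X_u^{(2)}\le\theta_{r-1}$, since $\theta_{r-1}\le X_u$. The minislots with $X_u^{(1)}(m)\le\theta_{r-1}$ contribute at most $(1-\eta)\theta_{r-1}$.

In every later minislot $u$ is exposed in block $r$, and is punctured only if $e_r(m)>2\eta$. Blocks $r-\ell+1,\dots,r$ contribute at most $\eta$ to $e_r(m)$. Such a puncture therefore requires $r>\ell$ and $e_{r-\ell}(m)>\eta$. By Lemma 2 applied to $a^{(1)}$, the number of these minislots is at most
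$$\theta_{r-\ell}/\eta\le(1+\eta)^{-(\ell-1)}\theta_{r-1}/\eta\le\eta\,\theta_{r-1}.$$
Each contributes at most 1 to the load. Thus $X_u^{(2)}\le\theta_{r-1}$, which proves (9).

*3) Bundling.* Put $b=\eta^2/T$. Since $T\ge3^{1/\eta}$, we have $b\le b_\eta$. Call a user *narrow* if $\phi_u<\eta b$, and *wide* otherwise.

Pack the narrow users of each type greedily into bundles with widths in $((1-\eta)b,b]$, leaving over a width of at most $b$. If the narrow users of type $j$ have total width $\Phi_j$ and form $n_j$ bundles, then $bn_j\ge\Phi_j-b$.

The small instance consists of the wide users and the bundles, with their types as rewards. All members of a bundle receive the same action, and leftover users receive action 1. The instance has $k\le1/(\eta b)=T/\eta^3$ users.

Apply Proposition 1 to $a^{(2)}$, with $p_u=1$ for wide users and $p_u=\phi_u/b$ for narrow users. The result has guard band $7\eta$. By (9), its expected reward under the $\hat G_u$ is at least $V_0-3\eta$. Each sampled narrow user has width $b$. Let $N_j$ be the number of them that have type $j$.

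In the small instance, let the wide users follow their thinned actions. Let $\min\{N_j,n_j\}$ bundles of type $j$ copy distinct sampled users of that type. Give action 1 to all other bundles, and to everyone if the sample is discarded. No bundle is wider than the user it copies, so guard band $7\eta$ still suffices.

The smaller width of the bundles costs at most $\eta(1+\eta)\le2\eta$. Since $bN_j$ has mean $\Phi_j$ and variance at most $b\Phi_j$, the uncopied users cost at most
$$\sum_j\mathbb E\,(bN_j-bn_j)^+\le\sum_j\big(\sqrt{b\Phi_j}+b\big)\le\sqrt{bT}+bT\le2\eta.$$
The small instance therefore has value at least $V_0-7\eta$. Since $a$ was arbitrary, its value is at least $V(\phi)-7\eta$.

*4) Solving the small instance.* Lemma 1 with $\beta=7\eta$ gives a placement with guard band $13\eta$ and reward at least $V(\phi)-13\eta$. Replacing $\hat G_u$ by $G_u$ can only increase that reward.

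Forming the types and bundles takes $nJ^{O(1)}$ operations, and the MDP takes $M|\mathcal Z|^2J^{O(T/\eta^3)}$. The stated bound follows from (8). ∎

### G. Proof of Theorem 5

*Part 1.* Let $M=1$, $D_1=1/2$, and let $n$ be even. Let $Z_1$ be a uniformly random set $A$ of $n/2$ users. The reference policy has $\phi_u=1/n$. It spares $A$ and fully punctures everyone else.

Suppose a feasible policy with at most $k$ users satisfies (5), and let $S=\sum_u\phi'_u\le1$. Summing (5) over all users gives $\mathbb ES\ge1-\epsilon$. The unpunctured users have total width at most $1/2$, so summing (5) over $A$ gives
$$\frac{1-\epsilon}2\le\mathbb E\min\Big\{\phi'(A),\frac12\Big\}\le\mathbb E\Big[\min\Big\{\phi'(A),\frac S2\Big\}+\frac{1-S}2\Big]=\frac12-\frac12\,\mathbb E\Big|\phi'(A)-\frac S2\Big|.$$
The equality holds because $A$ is independent of $\phi'$, so $\phi'(A)$ has conditional mean $S/2$.

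Now $\phi'(A)-S/2=\frac12\sum_u\pm\phi'_u$, where the signs record membership in $A$. As $n\to\infty$, the law of any $k$ signs tends in total variation to that of independent fair signs. For such signs, Khintchine's inequality [18] gives
$$\mathbb E\Big|\sum_u\pm\phi'_u\Big|\ge\|\phi'\|_2/\sqrt2\ge S/\sqrt{2k}.$$
Hence $\epsilon\ge(1-\epsilon)/(2\sqrt{2k})$, as claimed.

In Parts 2 and 3, all weights equal 1. The sum rate is the width of the users never punctured, so it is at most $1-D_M$. Call the difference the *waste*. By fixing the randomness of a policy, it suffices to consider deterministic policies.

*Part 2.* Let $M=2(k+1)$ and $n=M+1$. Let $\tau$ be uniform on $\{1,\dots,M\}$, and put $Z_m=\min\{m,\tau\}$ and $D_m=Z_m/(2M)$. One user of width $1/2$ and $M$ users of width $1/(2M)$ achieve zero waste.

For a policy with $k$ users, let $S_m$ be the width not yet punctured after minislot $m$ on the path $\tau=M$. By causality, the waste when $\tau=m$ is at least $1-m/(2M)-S_m\ge0$.

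The sequence $S_m$ has at most $k+1$ constant runs. Over a run of length $l$, these bounds sum to at least $l(l-1)/(4M)$. By convexity, the mean waste is at least
$$\frac1M\cdot\frac{M^2/(k+1)-M}{4M}=\frac1{8(k+1)}.$$
Since $\mathrm{OPT}\le1$, the claim follows.

*Part 3.* In 3-PARTITION we are given integers $\alpha_1,\dots,\alpha_{3N}\in(B/4,B/2)$ with sum $NB$. We must decide whether they split into $N$ groups of sum $B$. This is NP-complete even when $B$ is polynomially bounded [19]. Assume $N\ge2$.

Put $\nu=1/(2NB)$, $M=3N$ and $n=3N+1$. Consider two demand ramps, both ending at $1/2$:

- Ramp 1 has successive increments $\nu\alpha_1,\dots,\nu\alpha_{3N}$.
- Ramp 2 has $N$ increments equal to $\nu B$.

Choose uniformly among $4N+1$ scenarios. In one, demand is always zero. In each of the others, demand follows one ramp for $j\ge1$ steps and then stays constant. The state records the ramp and $\min\{m,j\}$. Together with $m$ it determines the history, so the process is Markov. Let $V^*=\mathbb E[1-D_M]$.

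If a partition exists, use widths $\nu\alpha_1,\dots,\nu\alpha_{3N},1/2$. Abandon one user per step on ramp 1, and one group per step on ramp 2. The waste is zero, so $\mathrm{OPT}=V^*$.

Conversely, put $\rho=\nu/6$, and suppose a policy has value greater than $V^*-\rho/(4N+1)$. Its waste is then below $\rho$ in every scenario. In particular, its total width exceeds $1-\rho$. By causality, the width not yet punctured after a ramp step with demand $d$ lies in $(1-d-\rho,\,1-d]$. So the users first punctured at that step have total width within $\rho$ of the increment.

On ramp 1, these groups and the final survivors form $3N+1$ disjoint nonempty sets of users. Each is therefore a single user, and the widths are within $\rho$ of $\nu\alpha_1,\dots,\nu\alpha_{3N},1/2$ respectively.

On ramp 2, we obtain $N$ disjoint groups, each of width within $\rho$ of $\nu B\le1/4$. None contains the user of width near $1/2$. None contains four users, since their width would be at least $\nu(B+1)-4\rho>\nu B+\rho$. Each group thus satisfies
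$$\Big|\nu\sum_{i\in\text{group}}\alpha_i-\nu B\Big|\le4\rho<\nu,$$
so its integers sum to exactly $B$. These $N$ groups form the required partition.

Hence $\mathrm{OPT}=V^*$ on yes-instances, and $\mathrm{OPT}\le V^*-\rho/(4N+1)$ on no-instances. An approximation with $\epsilon=\rho/(2(4N+1))$ distinguishes the two cases, and $1/\epsilon$ is polynomially bounded. ∎
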